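# Round-Robin Participation under Hessian Similarity: A Two-Thirds Law for a Single Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

How much communication does Hessian-similar optimization need if the server shuffles its $m$ clients once and then cycles through them? Let $\kappa$ be the ratio of dissimilarity to strong convexity. With an anchor client of typical quality, fresh random cohorts need on the order of $m^{3/4}\sqrt\kappa\log(1/\epsilon)$ contacts. We show that, on quadratics in the high-accuracy, high-dissimilarity regime, a single shuffle has dimension-free complexity
$$\Theta\Bigl(\min\bigl\{(m\kappa)^{2/3}\log^{4/3}(1/\epsilon),\ m\sqrt\kappa\,\log(1/\epsilon)\bigr\}\Bigr).$$
Reusing an order therefore costs a polynomial factor. Once $\kappa\ge m^2$, a random order is no better than a worst-case one. We also determine the round complexity, up to constants, when $s$ clients are contacted per round. The lower bound covers all randomized algorithms with gradient and proximal replies, without a span assumption. Its instance has nonconvex clients and exponential dimension. Large dimension is necessary: in dimension $d$, one shuffle costs only a factor $O(\log^{1/4}d)$, and this factor is sharp.

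## 1 Introduction

A server that may contact only $s$ of its $m$ clients per round needs a participation calendar. The simplest one is round robin: shuffle the clients, cut the list into batches, and repeat it. With twelve clients and $s=3$, for instance, each client is needed in every fourth round and knows those rounds in advance.

The fastest methods under Hessian similarity keep drawing new cohorts instead (Lin et al., 2023; Wang, 2026). Doing so saves a factor of up to $m^{1/4}$ over full-gradient methods. We ask how much of this saving survives when the order is drawn only once.

The known hard instances suggest that all of it survives. Wang's hidden-client chain gives each link to one random client. Wang's two-group chain has stronger links, but a shuffle interleaves its two groups, so it can be crossed quickly.

We find a different obstruction. In some rare directions, the first and second halves of the order disagree about curvature. These directions carry far too little of the initial error to matter on their own. However, any method that converges quickly in the other directions must amplify them exponentially. Balancing their rarity against this amplification gives the exponent $2/3$.

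**Results.**

- *A lower bound for one shuffle (main result).* Theorem 1 holds for every randomized algorithm, including those with dense probes and exact local solves. Its proof bounds the degree of a trigonometric polynomial rather than the support of an iterate.
- *A matching method.* If each order is reused for $k$ steps, our method pays a factor $k^{1/4}$ in its sampling term, in any dimension (Theorem 2, Corollary 3).
- *Complexity map.* The two bounds agree up to constants for every batch size $s$, including the power $4/3$ of the logarithm (Theorem 4, Table 1).
- *Boundaries.* In dimension $d$ the loss is $O(\log^{1/4}d)$. This is attained even with strongly convex clients (Proposition 5).

## 2 Related work and scope

**Similarity and sampled clients.** Arjevani and Shamir (2015) proved round lower bounds under similarity, and Kovalev et al. (2022) matched them. Khaled and Jin (2023) and Lin et al. (2023) obtained the $m^{3/4}$ rate with independent samples. Allen-Zhu (2018) gave the analogous rate for sums of smooth nonconvex functions. Wang (2026) analyzed a participation cap with separate anchor and average parameters. We use the quadratic members of the class in Wang's Theorems 9–10, where only the mean objective must be convex. An always-available client also appears as the delegate of Jiang et al. (2025).

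**Shuffled and cyclic orders.** Lower bounds for single shuffling concern particular methods, chiefly SGD (Safran and Shamir, 2020). Upper bounds are known for SGD (Mishchenko et al., 2020), for SVRG on least squares (Shamir, 2016), and for cyclic FedAvg (Cho et al., 2023). Woodworth and Srebro (2016) separate deterministic from randomized finite-sum algorithms, but their deterministic adversary may depend on the order. Jin et al. (2025) reuse samples across subproblems by adding noise to accurate solutions. We know of no earlier polynomial separation between one shuffle and repeated shuffles that holds for all algorithms.

**Tools.** Polynomial lower bounds go back to Nemirovsky (1992). Arjevani and Shamir (2016) applied them to oblivious finite-sum methods. Our degree count resembles the polynomial method for quantum queries (Beals et al., 2001). Random rotations remove span assumptions for a single matrix in Chewi et al. (2023), Dereziński et al. (2026), and Shamir (2026), and Lemma A.2 adapts that idea.

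The upper bound uses the outer loop of Monteiro and Svaiter (2013) and exchangeable pairs (Chatterjee, 2007; Mackey et al., 2014). It also uses a shrinking scale of norms, as in Ovsyannikov's proof of the Cauchy–Kovalevskaya theorem.

## 3 Round-robin model and accounting

Client $i$ holds $f_i(x)=\frac12x^\top A_ix-b_i^\top x$ on $\mathbb R^d$, with $A_i$ symmetric. Write $f,A,b$ for the averages over clients, and put $D_i=A_i-A$. For a known anchor client $a$, assume
$$A\succeq\mu I,\qquad \|D_a\|\le\delta_a,\qquad \frac1m\sum_iD_i^2\preceq\bar\delta^2I. \tag{1}$$
The parameters are public, and we take $\delta_a\ge\mu$. The *relative gap* of $x$ is $(f(x)-f^\star)/(f(0)-f^\star)$. For $\epsilon\le1/e$, put $\ell=\ln(1/\epsilon)$.

Let $s$ divide $m$, and put $h=m/s$. An order $\pi$ cuts the clients into $h$ consecutive batches. A *pass* visits these batches in $h$ rounds. After each round, the server may also contact the anchor once. Charging these anchor contacts as separate rounds at most doubles every count.

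In a contact with client $i$, the server chooses a vector $v$ and real functions $p,q$, and receives
$$p(A_i)v+q(A_i)b_i .$$
This includes gradients, Hessian-vector products, shifted inverses, and proximal points. An algorithm is *zero-respecting* (ZR) if its queries and output lie in the span of earlier replies.

Let $R_{\rm once}(\epsilon)$ be the least number of rounds in which some algorithm reaches relative gap $\epsilon$ with probability at least $2/3$, on every instance of (1) in every dimension. Here $\pi$ is uniform, independent of the instance, and the same in all passes.

**Full-pass baseline.** Chebyshev iteration preconditioned by the anchor needs
$$O\bigl(h\sqrt{\delta_a/\mu}\;\ell\bigr) \tag{2}$$
rounds in any order (Wang, 2026, Theorem 8).

## 4 A lower bound for one shuffle

**Theorem 1 (repeated order).** Let $m\ge1296$, $\mu\le\delta\le\min\{\delta_a,\bar\delta\}$, and $P\ge1$. For every randomized algorithm that makes $P$ passes in one order, there is an instance of (1) on which, with probability at least $0.9$, its relative gap is at least
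$$\frac1{200}\Bigl(\frac\mu\delta\Bigr)^{5/2}\exp\Bigl(-102\Bigl(P+325+\frac{m\delta^2}{\bar\delta^2}\Bigr)\sqrt{\frac\mu\delta}\Bigr). \tag{3}$$
The instance is fixed before the order is drawn.

Thus the shuffle is worth only about $m\delta^2/\bar\delta^2$ passes on this instance. We may take $\delta$ as large as $\bar\delta\sqrt{P/m}$ before that term matters. The hidden-client chain allows only $\delta\approx\bar\delta/\sqrt m$.

**Proof idea.** The instance is a direct sum of $2\times2$ blocks. In each block, a client holds a multiple of the identity plus a scaled reflection. The reflection angles are nearly uniform, with a weak common bias.

Rotate all angles in the first half of the order by $\theta$. This leads to another block of the same instance. The rotation acts on a whole half-pass as one change of basis. Hence the algorithm's output on these blocks is a trigonometric polynomial in $\theta$ of degree at most $P$.

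The true solution has a complex pole within $O(\sqrt{\mu/\delta})$ of $\theta=0$. The weight of block $\theta$ decays only like $\exp(-m\delta^2\theta^2/\bar\delta^2)$. A weighted approximation bound then gives (3). Appendix A has the proof.

## 5 A matching method

**Preconditioning.** Put $H=A_a/\delta_a+2I$. By (1), $H\succeq I$ and $A/\delta_a\preceq H\preceq4A/\mu$. Change variables so that each $A_i$ becomes $H^{-1/2}A_iH^{-1/2}$. The last condition in (1) is preserved because $H^{-1}\preceq I$, and now
$$\mu'I\preceq A\preceq\delta_aI,\qquad \mu'=\mu/4. \tag{4}$$
We state the method in these variables. In the original variables, the anchor applies $H^{-1}$ to the mean reply after each round.

**One step.** The parameters are $\nu,\lambda>0$ and $\gamma=\sqrt{\mu'/\lambda}$. Define scalars $\psi_j$ by
$$\psi(\zeta)=\sum_{j\ge0}\psi_j\zeta^j=\nu h^2(1-\zeta)^2+\nu h^{3/2}\zeta(1-\zeta)^{3/2}.$$
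Let $A_{(t)}$ be the mean Hessian of batch $t\in\{0,\dots,h-1\}$. Start from $x=v=0$. A step uses three passes.

1. Put $y=(x+\gamma v)/(1+\gamma)$ and collect $g=-\nabla f(y)$.
2. Put $u_0=0$. For $t=0,\dots,h-1$, send $u_t$ to batch $t$ and determine $u_{t+1}$ from
$$\sum_{j=0}^{t}\psi_j\,u_{t+1-j}=(t+1)g-(A_{(t)}+\lambda I)u_t. \tag{5}$$
Set $z=\binom{h+3}{3}^{-1}\sum_{t=0}^h(h-t+1)u_t$ and $x^+=y+z$.
3. Collect $\nabla f(x^+)$ and put $v^+=\bigl(v+\gamma x^+-\gamma\nabla f(x^+)/\mu'\bigr)/(1+\gamma)$.

The middle pass approximates $(A+\lambda I)^{-1}g$. The first term of $\psi$ supplies momentum. The second is a fractional damping term, which avoids a factor $\log h$ in the analysis. The method is ZR.

**Theorem 2 (cost of reusing an order).** There is an absolute constant $C_1\ge1$ with the following property. Let $h^2\ge512C_1$, fix an integer $k\ge1$, and set
$$\nu=\max\bigl\{\mu,\ 128\delta_a/h^2,\ C_1\bar\delta\sqrt{k/m}\bigr\},\qquad \lambda=4C_1\nu .$$

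(i) If a new uniform order is drawn at least once every $k$ steps, the expected relative gap after $T$ steps is at most $2(1+\gamma)^{-T}$.

(ii) If one uniform order is used forever, then with probability at least $1-d\,4^{-k}$ the relative gap is at most $2(1+\gamma)^{-T}$ for all $T$.

**Proof idea.** Grade functions of $\pi$ by the number of client positions they involve. On functions of degree $n$, sampling noise has size $O(\bar\delta\sqrt{(n+1)/m})$, whatever the dimension. We weight degree $n$ by $e^{\tau n}$ and lower $\tau$ by $1/k$ in each step. The middle pass then has a small constant relative error, which the outer loop tolerates. Appendix B has the proof.

**Corollary 3 (rounds).** For every $s$ dividing $m$, relative gap $\epsilon$ is reached with probability at least $0.9$ in $O\bigl([\frac ms(1+B)+\sqrt{\delta_a/\mu}\,]\,\ell\bigr)$ rounds, where
$$B=\begin{cases}
\bigl(\bar\delta^2/(m\mu^2)\bigr)^{1/4}&\text{with a new order in each step},\\[2pt]
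\bigl(\bar\delta^2\ell/(m\mu^2)\bigr)^{1/3}&\text{with one order, in any dimension},\\[2pt]
\bigl(\bar\delta^2\ln(2d)/(m\mu^2)\bigr)^{1/4}&\text{with one order, in dimension }d.
\end{cases}$$

## 6 The round law and its boundaries

**Theorem 4 (two-thirds law).** Let $m\ge1296$, $\delta_a\le\bar\delta$, and $\epsilon\le(\mu/\delta_a)^6$. Suppose that
$$Q=\min\Bigl\{\sqrt{\frac{\delta_a}\mu},\ \Bigl(\frac{\bar\delta^2\ell}{m\mu^2}\Bigr)^{1/3}\Bigr\}$$
exceeds a sufficiently large absolute constant. Then, for every $s$ dividing $m$,
$$R_{\rm once}(\epsilon)=\Theta\Bigl(\Bigl[\frac ms\,Q+\sqrt{\frac{\delta_a}\mu}\Bigr]\ell\Bigr).$$

**Complexity map.** Table 1 compares four calendars. At $\kappa=m$, the polynomial costs are $m^{5/4}$ with reshuffling, $m^{4/3}$ with one shuffle, and $m^{3/2}$ with a worst-case order.

*Table 1. Dimension-free complexity, up to constants, for $s=1$, $\delta_a=\bar\delta=\kappa\mu$, $\kappa\gg\sqrt m$, and $\epsilon\le\kappa^{-6}$. The lower bounds cited outside the third row are stated for ZR algorithms.*

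| Calendar | Contacts | Source |
|---|---|---|
| Fresh random cohorts | $m^{3/4}\kappa^{1/2}\ell$ | Wang (2026), Theorems 7 and 10 |
| New order in each step | $m^{3/4}\kappa^{1/2}\ell$ | Corollary 3; Wang's Theorem 7 |
| One random order | $\min\{(m\kappa)^{2/3}\ell^{4/3},\ m\kappa^{1/2}\ell\}$ | Theorem 4 |
| One worst-case order | $m\kappa^{1/2}\ell$ | (2); Proposition 5 |

The third row also applies without an anchor, to sums of $L$-smooth quadratics with a $\mu$-strongly convex mean and $\kappa=L/\mu$. The hard instance has $\|A_i\|\le4\bar\delta$. For the upper bound, omit the preconditioning and take $\delta_a=\bar\delta=L$.

**Proposition 5 (convex clients and bounded dimension).** Let $m\ge9$, let $1\le k\le m/6$ be an integer, and put $N=3\cdot36^k$. Suppose $\delta=\min\{\delta_a,\bar\delta\sqrt{k/m}\}\ge3\mu$. For each $P\ge1$ there is an instance of (1) in dimension $N(2P+2)$, with $\mu$-strongly convex clients, that has the following property. For at least $90\%$ of orders, every ZR algorithm has relative gap at least
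$$\frac{\mu}{N\delta}\exp\bigl(-8(2P+1)\sqrt{\mu/\delta}\bigr)$$
after $P$ passes. For a single order fixed in advance, one may take $N=1$.

In the setting of Table 1, this forces $\Omega(k^{1/4}m^{3/4}\sqrt\kappa\,\ell)$ contacts whenever $\epsilon\le(N\kappa)^{-2}$. Two choices of $k$ are informative.

- Taking $k\asymp\ln d$ shows that the factor $\ln^{1/4}d$ in Corollary 3 is necessary when $\kappa\ell^2\le d\le e^m$ and $\epsilon\le d^{-3}$.
- Taking $k\asymp\min\{\ell,m\}$ shows that, in unrestricted dimension, one shuffle loses a factor $\min\{\ell,m\}^{1/4}$ even with convex clients.

## 7 Conclusion

In high dimension, the benefit of a random order decreases as the order is reused. After $P$ passes, the effective dissimilarity is $\bar\delta\sqrt{P/m}$ rather than $\bar\delta/\sqrt m$, and no choice of queries prevents this. The growth stops at $P\approx\ln d$, so round robin is nearly optimal in moderate dimension.

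The upper bounds require quadratic clients and an available anchor. The lower bounds do not cover replies that encode a local objective arbitrarily. We have not determined the dimension-free rate for convex clients, or whether Theorem 2(i) is optimal for an intermediate number of shuffles.

## Guide to the appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 3. Appendix C proves Proposition 5 and Theorem 4. The letter $C$ denotes an absolute constant that may change between occurrences, and $\mathrm i=\sqrt{-1}$.

## A Proof of the lower bound

All hard instances have $b_a=mb$ and $b_i=0$ for $i\ne a$. For a given order and number of rounds, let $\mathcal W$ be the span of all vectors
$$p_n(A_{i_n})\cdots p_1(A_{i_1})\,b,\qquad n\ge0, \tag{A.1}$$
where $i_1,\dots,i_n$ are contacted at strictly increasing times and the $p_j$ are arbitrary real functions. By induction, every ZR output lies in $\mathcal W$. We first bound the gap on all of $\mathcal W$, and then treat general algorithms.

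Let $G_1$ be the non-anchor clients in the first $\lfloor m/2\rfloor$ positions, and let $G_2$ be the other non-anchor clients. For $m\ge9$, both sets have size between $m/3$ and $2m/3$.

### A.1 The instance

Put $\beta=\max\{\delta/\bar\delta,\,36/\sqrt m\}\le1$ and $M=\delta/\beta\le\bar\delta$. A *block* is indexed by angles $\phi=(\phi_i)_{i\ne a}$ and a number $c\in\mathcal C=\mu\mathbb Z\cap(0,3\delta]$. Its Hessians are
$$A_a=cI,\qquad A_i=cI+MZ(\phi_i),\qquad Z(t)=\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}.$$
With $\Sigma=\sum_{i\ne a}e^{\mathrm i\phi_i}$ and $r=M|\Sigma|/m$, the mean $A$ has eigenvalues $c\pm r$. Call the block *admissible* if $r\le\min\{\delta,c-\mu\}$. An admissible block satisfies (1), since
$$\mu I\preceq A\preceq4\delta I,\qquad \|D_a\|=r\le\delta_a,\qquad \frac1m\sum_iD_i^2\preceq\frac1m\sum_i(A_i-cI)^2\preceq M^2I .$$

We next assign weights to blocks. Densities on the circle are taken with respect to the uniform probability measure. Let $I_0(t)=\int e^{t\cos\theta}\frac{d\theta}{2\pi}$. Draw $\alpha$ uniformly. Given $\alpha$, draw the $\phi_i$ independently with density $e^{\beta\cos(\phi_i-\alpha)}/I_0(\beta)$. The joint density of $\phi$ is then proportional to $I_0(\beta|\Sigma|)$. Draw $c$ independently and uniformly from $\mathcal C$. Let $w$ be this law restricted to admissible blocks, without renormalization.

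For a $2\times2$ matrix function $Y(\phi,c)$, define
$$\Gamma(Y)=\frac12\int\operatorname{tr}\bigl[(I-AY)^\top A^{-1}(I-AY)\bigr]\,dw .$$
Consider those $Y$ that, for each $c$, are trigonometric polynomials of degree at most $P$ in each $\phi_i$. Their integrands span a finite-dimensional space of continuous functions on the compact admissible set. By Carathéodory's theorem, some finitely supported nonnegative measure $w'$ on that set gives the same value of $\Gamma$ for all such $Y$.

The instance is the direct sum of two copies of each atom of $w'$. For an atom of mass $w'_j$, the two parts of $b$ are $\sqrt{w'_j}\,e_1$ and $\sqrt{w'_j}\,e_2$. This instance satisfies (1) and does not depend on the order.

Since $Z^2=I$, any function of a non-anchor Hessian has the form $p_0(c)I+p_1(c)Z(\phi_i)$. Any function of $A_a$ is a scalar depending on $c$. So the two parts of a vector in $\mathcal W$ at atom $j$ are the columns of $\sqrt{w'_j}\,Y(\phi,c)$. Here $Y$ is the corresponding linear combination of the products in (A.1), and it is a polynomial of the kind just considered. The gap of this vector is $\Gamma(Y)$. The initial gap is $\Gamma(0)\le1/\mu$.

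### A.2 Rotating half of the clients

**Lemma A.1.** For every order, every vector in $\mathcal W$ after $P$ passes has relative gap at least twice the quantity (3).

*Proof.* Let $\Sigma_j=\sum_{i\in G_j}e^{\mathrm i\phi_i}$ and $r_j=M|\Sigma_j|/m$.

*Typical half-sums.* Given $\alpha$, the mean of $e^{\mathrm i\phi_i}$ is $\rho e^{\mathrm i\alpha}$, where $\rho=I_0'(\beta)/I_0(\beta)$. The power series of $I_0$ gives $\beta/3\le\rho\le\beta/2$ for $\beta\le1$. By Chebyshev's inequality, with probability at least $1/2$ both sums are within $2\sqrt m\le\beta m/18$ of their conditional means. In that case
$$\delta/18\le r_1,r_2\le\delta/2. \tag{A.2}$$

*Orbits.* An orbit is obtained by adding a common angle to all $\phi_i$ with $i\in G_1$. This operation preserves the uniform measure and the values $r_1,r_2$. Fix an orbit satisfying (A.2), and parametrize it by $\theta=\arg\Sigma_1-\arg\Sigma_2$.

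The modulus $|\Sigma|$ is largest at $\theta=0$, and $|\Sigma|\ge|\Sigma_2|+|\Sigma_1|\cos\theta$. On $[0,\infty)$, the function $\ln I_0$ is increasing and $1$-Lipschitz. Since $\beta|\Sigma_1|\le\beta^2m/2$, the conditional density of $\theta$ on the orbit is at least
$$e^{-k(1-\cos\theta)},\qquad k=\beta^2m/2. \tag{A.3}$$
Choose $c\in\mathcal C$ with $\mu\le c-r_1-r_2<2\mu$. This value has probability at least $\mu/(3\delta)$, and it makes the whole orbit admissible.

*Degree.* Let $U_\theta$ be rotation by $\theta/2$, so that $Z(t+\theta)=U_\theta Z(t)U_\theta^\top$. In each pass, $G_1$ precedes $G_2$, and anchor factors are scalars. Hence the $G_1$ factors of a product (A.1) form at most $P$ consecutive runs.

Each run equals $U_\theta WU_\theta^\top$ for a matrix $W$ independent of $\theta$, so it has degree at most one in $\theta$. Therefore $Y$ is a Laurent polynomial of degree at most $P$ in $\zeta=e^{\mathrm i\theta}$. The mean $A$ has degree one.

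*The pole.* As an identity of Laurent polynomials,
$$\det A(\zeta)=r_1r_2\Bigl(\eta^2-\frac{(1-\zeta)^2}{\zeta}\Bigr),\qquad \eta^2=\frac{c^2-(r_1+r_2)^2}{r_1r_2}.$$
By (A.2) and the choice of $c$, we have $8\mu/\delta\le\eta^2\le2592\mu/\delta$. Let $\zeta_0\in(0,1)$ solve $1-\zeta_0=\eta\sqrt{\zeta_0}$. Then
$$1-\zeta_0\le\ln(1/\zeta_0)\le\eta\le51\sqrt{\mu/\delta},\qquad 1-\zeta_0\ge\tfrac12\sqrt{\mu/\delta}.$$
The last inequality follows by treating $\zeta_0\ge1/2$ and $\zeta_0<1/2$ separately.

Choose a complex unit vector $v$ with $v^\top A(\zeta_0)=0$, and put
$$\varphi(\zeta)=\zeta^{P+1}e^{k(\zeta-1)/2}\,v^\top\bigl(I-A(\zeta)Y(\zeta)\bigr).$$
This function is entire. Cauchy–Schwarz on its Taylor coefficients gives
$$(1-\zeta_0^2)\|\varphi(\zeta_0)\|^2\le\int\|\varphi(e^{\mathrm i\theta})\|^2\frac{d\theta}{2\pi}.$$
At $\zeta_0$ the term containing $Y$ vanishes. Consequently,
$$\int\|I-AY\|_F^2\,e^{-k(1-\cos\theta)}\frac{d\theta}{2\pi}\ \ge\ (1-\zeta_0^2)\,\zeta_0^{2P+2}e^{-k(1-\zeta_0)}\ \ge\ \frac12\sqrt{\frac\mu\delta}\;e^{-51(2P+2+k)\sqrt{\mu/\delta}}.$$

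Now use (A.3) and $A^{-1}\succeq I/(4\delta)$, and average over orbits and $c$:
$$\frac{\Gamma(Y)}{\Gamma(0)}\ge\frac\mu{8\delta}\cdot\frac12\cdot\frac\mu{3\delta}\cdot\frac12\sqrt{\frac\mu\delta}\;e^{-51(2P+2+k)\sqrt{\mu/\delta}}.$$
Since $k\le648+m\delta^2/\bar\delta^2$, the lemma follows. $\square$

### A.3 Removing the span assumption

**Lemma A.2.** Fix a number of rounds and an instance of (1) whose only linear term is the anchor's. Suppose that, for every order, every vector in $\mathcal W$ has relative gap at least $\varepsilon$. Then every randomized algorithm has, on some instance of (1), relative gap at least $\varepsilon/2$ with probability at least $0.9$.

*Proof.* Let $n$ bound the number of queries, counting the output as one more query. Put $J=20nd$. On the space of $d\times J$ matrices, let $A_i$ act by left multiplication, with linear term $b_ie_1^\top$. Conditions (1) and the initial gap are unchanged. Present this instance after a Haar-random orthogonal change of coordinates.

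Condition on the order, the algorithm's coins, and all earlier queries and replies in both coordinate systems. The change of coordinates is still Haar-random between the orthogonal complements of their spans. So, in the unrotated coordinates, the new component of the next query is either zero or uniformly oriented in that complement. It can therefore be written as a multiple of the projection of a fresh standard Gaussian matrix.

This couples the run with independent Gaussian matrices $\Xi_1,\dots,\Xi_n$, so that query $j$ is a linear combination of $\Xi_j$ and earlier queries and replies. By induction, the unrotated output has the form
$$xe_1^\top+\sum_jT_j\Xi_j,\qquad x\in\mathcal W,$$
for some random $d\times d$ matrices $T_j$.

Let $u$ be the projection of $e_1\in\mathbb R^J$ onto the common kernel of the $\Xi_j$. Then $\mathbb E(1-\|u\|^2)=nd/J=1/20$. So $\|u\|^2\ge1/2$ with probability at least $0.9$. The output's error matrix $V$ satisfies $Vu=\|u\|^2(x-x^\star)$. Hence
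$$\operatorname{tr}(V^\top AV)\ge\|u\|^2\,(x-x^\star)^\top A(x-x^\star).$$
Averaging over the change of coordinates yields one fixed instance. $\square$

Lemmas A.1 and A.2 prove Theorem 1.

## B Proof of the upper bound

We work in the variables of (4) and put $\sigma=\bar\delta/\sqrt m$.

### B.1 A scale of norms

Let $\mathcal P_n$ be the span of the indicators that at most $n$ specified clients occupy specified positions of $\pi$. We allow coefficients in $\mathbb C^d$. Let $\mathcal H_n$ be the orthogonal complement of $\mathcal P_{n-1}$ in $\mathcal P_n$, in $L^2$ of a uniform order, with $\mathcal H_0=\mathcal P_0$.

For a random vector $x=\sum_nx_n$ with $x_n\in\mathcal H_n$, define
$$\|x\|_\tau^2=\sum_ne^{2\tau n}\,\mathbb E\|x_n\|^2 .$$
These norms increase with $\tau$, and $\|x\|_0^2=\mathbb E\|x\|^2$. They all agree on deterministic vectors. A deterministic matrix $T$ satisfies $\|Tx\|_\tau\le\|T\|\,\|x\|_\tau$.

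**Lemma B.1 (sampling noise).** Let $G=\frac1m\sum_ic_iD_i$, where $c_i$ is the value at client $i$'s position of a fixed complex function bounded by one. For $0\le\tau<\tau+\alpha\le1$,
$$\|Gx\|_\tau\le33\,\sigma\alpha^{-1/2}\|x\|_{\tau+\alpha}.$$

*Proof.* A superscript $ij$ means that clients $i$ and $j$ exchange positions. Put $\mathcal Lx=\frac1m\sum_{i<j}(x-x^{ij})$. This operator is self-adjoint.

Transpositions permute the indicators that span $\mathcal P_n$, and at most $nm$ transpositions move a given indicator. So $\mathcal L$ maps each indicator to a combination of indicators whose coefficients have absolute sum at most $2n$. Its eigenvalues on $\mathcal P_n$ are therefore at most $2n$, and
$$\frac1{2m}\sum_{i<j}\mathbb E\|x-x^{ij}\|^2=\mathbb E\langle x,\mathcal Lx\rangle\le2n\|x\|_0^2\qquad(x\in\mathcal P_n). \tag{B.1}$$

Put $\Delta_{ij}=G-G^{ij}=\frac1m(c_i-c_j)(D_i-D_j)$. Since $\sum_iD_i=0$, we have $\mathcal LG=G$. For every order and every vector $u$, (1) gives
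$$\frac1{2m}\sum_{i<j}\|\Delta_{ij}u\|^2\le\frac2{m^2}\sum_i\|D_iu\|^2\le2\sigma^2\|u\|^2. \tag{B.2}$$
The same bound holds for $\Delta_{ij}^*$. The swap $ij$ preserves the law of $\pi$ and negates $\Delta_{ij}$. Thus
$$\mathbb E\langle y,Gx\rangle=\frac1{2m}\sum_{i<j}\mathbb E\bigl[\langle y-y^{ij},\Delta_{ij}x\rangle+\langle\Delta_{ij}^*y,\,x-x^{ij}\rangle\bigr].$$
For $x,y\in\mathcal P_{n+1}$, Cauchy–Schwarz with (B.1) and (B.2) bounds the modulus of this by $4\sigma\sqrt{n+1}\,\|x\|_0\|y\|_0$.

Both $G$ and $G^*$ map $\mathcal P_n$ into $\mathcal P_{n+1}$. Taking $y=Gx$ gives $\|Gx\|_0\le4\sigma\sqrt{n+1}\,\|x\|_0$ on $\mathcal P_n$. It also follows that $G$ maps $\mathcal H_n$ into $\mathcal H_{n-1}\oplus\mathcal H_n\oplus\mathcal H_{n+1}$. From $\|\cdot\|_{\tau+\alpha}$ to $\|\cdot\|_\tau$, each of these three parts has norm at most
$$4e\sigma\sup_n\sqrt{n+1}\,e^{-\alpha n}\le4e\sigma\alpha^{-1/2}.$$
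Finally, $12e<33$. $\square$

### B.2 The middle pass

Let $X=A+\lambda I$ and $z^\star=X^{-1}g$. The pass is linear in $g$, so $Xz-g=Fz^\star$ for a real matrix $F$ that depends on $\pi$.

**Lemma B.2 (residual).** There is an absolute constant $C_1\ge1$ such that the following holds. If $h\ge16$, $\|X\|\le\nu h^2/64$, and $\nu\ge C_1\sigma\sqrt k$, then
$$\|Fx\|_\tau\le C_1\nu\,\|x\|_{\tau+1/k}\qquad(0\le\tau\le1-1/k).$$
The same bound holds for $F^\top$.

*Proof. The transfer function.* For $0<|\zeta|<1$, put $w=1-\zeta$ and $\omega=h|w|$. We claim that, for $0\le t\le1/64$,
$$\bigl|t+w^2/\zeta+h^{-1/2}w^{3/2}\bigr|\ge\tfrac12h^{-1/2}|w|^{3/2}. \tag{B.3}$$
If $|w|\ge1/4$, then $t\le|w|^2/4$, $h^{-1/2}|w|^{3/2}\le|w|^2/2$, and $|w^2/\zeta|\ge|w|^2$. This gives (B.3).

If $|w|<1/4$, we may assume by conjugation that $0\le\arg w<\pi/2$.

- When $\arg w\ge\pi/6$, take imaginary parts. We have $\operatorname{Im}(w^2/\zeta)=(1-|\zeta|^{-2})\operatorname{Im}\zeta\ge0$ and $\operatorname{Im}w^{3/2}\ge|w|^{3/2}/\sqrt2$.
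- When $\arg w<\pi/6$, take real parts. We have $0\le\arg(w^2/\zeta)\le\pi/3+\arcsin\frac14<\pi/2$ and $\operatorname{Re}w^{3/2}\ge|w|^{3/2}/\sqrt2$.

This proves (B.3). It follows that
$$K(\zeta)=\bigl(X+\psi(\zeta)\zeta^{-1}I\bigr)^{-1}$$
is analytic in the unit disc, vanishes at zero, and satisfies $\|K\|\le2/(\nu\omega^{3/2})$.

For $1\le j\le h$, consider the circle $\zeta=e^{-j/h+\mathrm i\xi}$, $|\xi|\le\pi$. On it, $\omega\ge(j+h|\xi|)/C$ and $|\psi/\zeta|\le C\nu\omega^2$. Since $XK=I-(\psi/\zeta)K$, we get $\|XK\|\le C\omega^{1/2}$. Put $S=XK/w^2$. Then
$$\int\omega^{-3/2}d\xi\le\frac C{h\sqrt j},\qquad \int\|K\|\,d\xi\le\frac C{\nu h\sqrt j},\qquad \int\|S\|\,d\xi\le\frac{Ch}{\sqrt j}. \tag{B.4}$$

*Expansion in the noise.* Let $D_{(t)}=A_{(t)}-A$ for $t<h$, and continue (5) with $D_{(t)}=0$ for $t\ge h$. The generating function $\hat u=\sum_tu_t\zeta^t$ satisfies
$$\hat u=Sz^\star-K\sum_t\zeta^tD_{(t)}u_t .$$
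Iterating gives $u=\sum_ju^{(j)}$, where
$$\hat u^{(0)}=Sz^\star,\qquad \hat u^{(j+1)}=-K\sum_t\zeta^tD_{(t)}u^{(j)}_t .$$
Since $K(0)=0$, only terms with $j<h$ affect $z$.

Write $[\zeta^h]$ for the coefficient of $\zeta^h$, and put $W=\binom{h+3}3=[\zeta^h]w^{-4}\ge h^3/6$. Then
$$Xz-g=W^{-1}[\zeta^h]\bigl(w^{-2}X\hat u-w^{-4}g\bigr).$$
Accordingly, write $F=\sum_{j<h}F_j$, assigning the term in $g$ to $F_0$. We have $F_0=-W^{-1}[\zeta^h]\,w^{-4}(\psi/\zeta)XK$. Cauchy's formula on the circle with $j=1$ gives
$$\|F_0\|\le C\nu h\int\omega^{-3/2}d\xi\le C\nu .$$

For $j\ge1$, put $G(\xi)=\frac1h\sum_{t<h}e^{\mathrm it\xi}D_{(t)}$. This matrix has the form required by Lemma B.1. Multiplication by $D_{(t)}$ in time is convolution with $hG$ in $\xi$. So, with $\zeta_l=e^{-j/h+\mathrm i\xi_l}$ and $G_l=G(\xi_l-\xi_{l-1})$,
$$F_j=\frac{(-h)^j}{W}\int\zeta_j^{-h}\,S(\zeta_j)\,G_j\,K(\zeta_{j-1})\,G_{j-1}\cdots K(\zeta_1)\,G_1\,S(\zeta_0)\prod_{l=0}^j\frac{d\xi_l}{2\pi}.$$
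There are $j$ factors $G_l$ and $j-1$ factors $K$. Apply Lemma B.1 to each $G_l$ with $\alpha=1/(jk)$, and use (B.4):
$$\frac{\|F_jx\|_\tau}{\|x\|_{\tau+1/k}}\le\frac{6e^jh^j}{h^3}\cdot\frac{C^2h^2}{j}\Bigl(\frac C{\nu h\sqrt j}\Bigr)^{j-1}\bigl(33\sigma\sqrt{jk}\bigr)^j\le\nu\Bigl(\frac{C'\sigma\sqrt k}\nu\Bigr)^j,$$
where $C'$ is absolute. For $C_1\ge2C'$, these bounds sum to at most $\nu$. Enlarge $C_1$ to cover $F_0$. Taking adjoints reverses each product and gives the same estimate for $F^\top$. $\square$

The parameters of Theorem 2 meet these hypotheses, because $\delta_a$ and $\lambda$ are both at most $\nu h^2/128$. The lemma's bound is then $C_1\nu=\lambda/4$.

### B.3 Proof of Theorem 2

*One step.* Let $\Phi(x,v)=f(x)-f^\star+\frac{\mu'}2\|v-x^\star\|^2$. Initially, $\Phi$ is at most twice the gap. Take an arbitrary vector $z$, and put $p=\nabla f(x^+)$ and $e=Xz-g=p+\lambda z$.

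The point $v^+$ minimizes
$$\chi(u)=\tfrac{\mu'}2\|u-v\|^2+\gamma\bigl(\langle p,u-x^+\rangle+\tfrac{\mu'}2\|u-x^+\|^2\bigr).$$
Dropping the last square shows that $\min\chi\ge\gamma\langle p,v-x^+\rangle-\|p\|^2/(2\lambda)$. Strong convexity of $f$ gives
$$\min\chi+\tfrac{(1+\gamma)\mu'}2\|v^+-x^\star\|^2=\chi(x^\star)\le\tfrac{\mu'}2\|v-x^\star\|^2+\gamma\bigl(f^\star-f(x^+)\bigr).$$
Add $f(x^+)\le f(x)-\langle p,x-x^+\rangle$, and use $x+\gamma v=(1+\gamma)(x^+-z)$. This yields
$$\Phi^+\le\frac\Phi{1+\gamma}+\langle p,z\rangle+\frac{\|p\|^2}{2\lambda}=\frac\Phi{1+\gamma}+\frac{\|e\|^2}{2\lambda}-\frac\lambda2\|z\|^2 .$$
Since $z=z^\star+X^{-1}e$, we have $\|z\|^2\ge\frac12\|z^\star\|^2-\|e\|^2/\lambda^2$. Therefore
$$\Phi^+\le\Bigl[\frac\Phi{1+\gamma}-\frac\lambda4\|z^\star\|^2\Bigr]+\frac{\|e\|^2}\lambda. \tag{B.5}$$

*Part (i).* Move the origin to $x^\star$. Then $z^\star$ is a fixed linear function of $(x,v)$, and $(x^+,v^+)$ is a fixed linear function of $(x,v,e)$. Inequality (B.5) holds for all values of $(x,v,e)$. Taking $e=0$ shows that its bracket is a nonnegative quadratic form in $(x,v)$.

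Apply (B.5) to the $\mathcal H_n$ components of $(x,v,e)$. Take expectations, multiply by $e^{2\tau n}$, and sum over $n$. Because the bracket is nonnegative, we may raise its weights to $e^{2(\tau+1/k)n}$. Writing $\Phi_\tau$ for the weighted potential, we obtain
$$\Phi^+_\tau\le\frac{\Phi_{\tau+1/k}}{1+\gamma}-\frac\lambda4\|z^\star\|_{\tau+1/k}^2+\frac1\lambda\|Fz^\star\|_\tau^2\le\frac{\Phi_{\tau+1/k}}{1+\gamma},$$
where the last step is Lemma B.2.

When a new order is drawn, condition on the past. The state is then deterministic, so its weighted potential equals $\Phi$ for every $\tau$. If the order is used for $t\le k$ steps, lower $\tau$ from $t/k$ to $0$. The expected potential contracts by $(1+\gamma)^{-t}$. Repeating this for each order proves (i).

*Part (ii).* Apply Lemma B.2 to an alternating product of $k$ factors $F$ and $F^\top$, acting on each coordinate vector. Summing the squared norms gives
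$$\mathbb E\operatorname{tr}(F^\top F)^k\le d\,(\lambda/4)^{2k}.$$
By Markov's inequality, $\|F\|\le\lambda/2$ with probability at least $1-d\,4^{-k}$. On this event, (B.5) gives $\Phi^+\le\Phi/(1+\gamma)$ at every step. $\square$

### B.4 Proof of Corollary 3

If $h^2<512C_1$, use (2). Otherwise each step costs $3h$ rounds, and $2(1+\gamma)^{-T}\le\epsilon/10$ holds for some
$$T\le C\Bigl(1+\frac1h\sqrt{\frac{\delta_a}\mu}+k^{1/4}\sqrt{\frac\sigma\mu}\Bigr)\ell .$$
For the first case, take $k=1$ in Theorem 2(i) and use Markov's inequality. For the third, take $k=\lceil\log_4(10d)\rceil$ in Theorem 2(ii).

In the second case, $\sqrt{\sigma/\mu}\,\ell=(B\ell)^{3/4}$. Take $k=\lceil C_2(1+h^{-1}\sqrt{\delta_a/\mu}+B)\ell\rceil$. Then $T\le C(C_2^{-1}+C_2^{-3/4})k\le k$ for a large absolute constant $C_2$. So Theorem 2(i) applies with a single order. $\square$

## C Chains and the final comparison

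We use the following form of Wang's chain (2026, proof of Theorem 7 and Lemma C.7). For $\delta\ge3\mu$ and $n\ge2$, there are positive semidefinite $n\times n$ matrices $P_O,P_E$ with $\|P_O\|,\|P_E\|\le3$ and $\|P_O+P_E\|\le4$. Off the diagonal, $P_O$ only joins coordinates $j,j+1$ for odd $j$, and $P_E$ only does so for even $j$. For
$$f(x)=\tfrac\mu2\|x\|^2+\tfrac\delta8x^\top(P_O+P_E)x-\tfrac\delta4x_1,$$
every point supported on the first $J<n$ coordinates has relative gap at least
$$(1-q)^2q^{2J}\ge\frac\mu\delta\,e^{-8J\sqrt{\mu/\delta}},\qquad q=\frac{\sqrt{1+\delta/\mu}-1}{\sqrt{1+\delta/\mu}+1}. \tag{C.1}$$

**Proof of Proposition 5.** Take $n=2P+2$. Give every client the Hessian $\mu I$, and give the anchor the linear term. Add $\frac{m\delta}{4k}P_O$ to $k$ random non-anchor clients, and $\frac{m\delta}{4k}P_E$ to $k$ others. The mean objective is $f$, the anchor deviation is at most $\delta$, and
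$$\frac1m\sum_iD_i^2\preceq\frac{m\delta^2}{16k}(P_O^2+P_E^2)\preceq\frac{3m\delta^2}{4k}I\preceq\bar\delta^2I .$$

Call the chain *aligned* if all holders of $P_O$ lie in $G_1$ and all holders of $P_E$ lie in $G_2$. Each successive holder lands in the required half with probability at least $(m/3-k)/m\ge1/6$. So a chain is aligned with probability at least $36^{-k}$.

Take the direct sum of $N$ independent chains. For each order, some chain is aligned with probability at least $1-e^{-3}>0.9$. By averaging, one fixed direct sum has an aligned chain for at least $90\%$ of orders.

On an aligned chain, each half-pass extends the support by at most one coordinate. So (C.1) applies with $J=2P+1$. That chain carries a fraction $1/N$ of the initial gap, which gives the bound. For an order fixed in advance, use one aligned chain. $\square$

**Proof of Theorem 4.** The upper bound is the better of (2) and the second case of Corollary 3.

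For the lower bound, suppose $R$ rounds suffice, and put $P=\lceil R/h\rceil$. Apply Theorem 1 with $\sqrt{\delta/\mu}=Q/8$. The definition of $Q$ gives $m\delta^2/\bar\delta^2\le Q\ell/8^4$. Since $\epsilon\le Q^{-12}$, we also have $\ln(200(Q/8)^5)\le\ell/2$. The quantity (3) must be at most $\epsilon$, so
$$P\ge\Bigl(\frac1{1632}-\frac1{4096}\Bigr)Q\ell-325 .$$
For large $Q$, this gives $R\ge h(P-1)=\Omega(hQ\ell)$.

Next use one chain from the preceding proof, with $k=\lfloor m/6\rfloor$, $\delta=\delta_a/3$, and $n=R+2$. Each round extends the support by at most one coordinate. So $\mathcal W$ is supported on the first $R+1$ coordinates for every order. Lemma A.2, (C.1), and $\epsilon\le(\mu/\delta_a)^6$ give $R=\Omega(\sqrt{\delta_a/\mu}\,\ell)$. $\square$
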